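# Asymptotically Lossless Robustification of Gaussian Covariance Procedures in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many additional samples are needed to make a Gaussian covariance procedure distribution-free over centered elliptical laws. In fixed dimension $m$, the Cramér-Rao bound gives the factor $(m+1)/m$. We prove that the factor also tends to one in high dimension, including when samples are far fewer than dimensions. Suppose that $\min(m,K)$ exceeds a fixed power of $\log(mK)/\varepsilon$. Then every scale-invariant test on $K$ Gaussian samples has a distribution-free counterpart on at most $(1+\varepsilon)K$ samples whose power differs by at most $\varepsilon$ at every positive definite matrix. The same holds for the mean of any scale-invariant statistic with values in a Hilbert unit ball. Model selection probabilities, softly truncated mean square errors and finite-dimensional limit laws therefore transfer with their constants. No structure, condition number or effective rank is assumed. The result is an existence theorem and does not provide a fast algorithm.

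**Index Terms**—Robust covariance estimation, elliptical distributions, structured covariance matrix, statistical efficiency, comparison of experiments.

## I. INTRODUCTION

Most covariance-based methods of array processing are designed for Gaussian data, whereas impulsive clutter is better described by Complex Elliptically Symmetric (CES) distributions [1]. Keeping only the direction of each observation makes a method distribution-free over that class. The basic question is how much performance this costs.

In fixed dimension the answer is classical. Tyler's estimate [2] from $N$ samples behaves asymptotically like a Wishart matrix with $mN/(m+1)$ degrees of freedom [3]. Mériaux, Ren, El Korso, Breloy and Forster [4] showed that the Cramér-Rao Bound (CRB) of a structured shape matrix is $(m+1)/m$ times its Gaussian counterpart with unknown scale. They attained it by inserting Tyler's estimate into the COMET criterion [5]. Their estimator, RCOMET, needs $N>m$ and is analyzed as $N\to\infty$. Yet structure is most valuable when $N$ is comparable to $m$ or much smaller.

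High-dimensional results usually concern one estimator or one structure at a time. Convex structures are treated in [6], [7]. Tyler's estimate obeys the Marčenko-Pastur law [8], and it achieves the Gaussian error rate once $N$ is a large multiple of $m$ [9], [10]. Sparse shape matrices of bounded spectral norm can be estimated at the Gaussian rate when $N$ is proportional to $m$ [11]. Methods based on spatial signs are surveyed in [12]. Reductions between Gaussian and non-Gaussian models are constructed in [13], starting from a Gaussian source.

We prove a statement for arbitrary scale-invariant procedures and arbitrary structures. It concerns efficiency as well as rates: when $m$ and $K$ exceed a power of $\log(mK)$, the whole risk function of a Gaussian procedure is reproduced with $(1+o(1))K$ directions, for the losses described below. The proof uses Gaussian hypercontractivity [14], heat-flow identities from information theory [15], [16], and averaging over the amount of side information in the spirit of [17].

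Section II describes the model. Section III states the main theorem and the lemmas behind it. Section IV gives applications, and Section V concludes. Proofs are in the appendices.

Throughout, $h$ denotes differential entropy and $I(\cdot\,;\cdot)$ mutual information. The norm $\|\cdot\|$ is Euclidean or Hilbertian, and $\|\cdot\|_p$ is the $L^p$ norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. PROBLEM SETUP

Consider independent centered elliptical observations with shape matrix $\mathbf R\succ\mathbf 0$ and no atom at the origin. Their directions are distributed as those of $\mathcal N(\mathbf 0,\mathbf R)$ vectors, whatever the radial laws. A circular complex Gaussian vector in $\mathbb C^m$ is a real Gaussian vector in $\mathbb R^{2m}$. We therefore work in $\mathbb R^m$, and the CES case follows.

A *Gaussian procedure* is a possibly randomized rule $\delta(\mathbf x_1,\dots,\mathbf x_K)$ with values in a measurable space $\mathcal A$, applied to i.i.d. $\mathcal N(\mathbf 0,\alpha\mathbf R)$ vectors. As in the benchmark of [4], the scale $\alpha>0$ is unknown. We require $\delta$ to be invariant under multiplication of all samples by one positive number.

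A *distribution-free procedure* is a randomized rule that uses only the directions of the observations.

Performance is measured through a measurable map $f$ from $\mathcal A$ to the unit ball of a separable real Hilbert space. The vector $\mathbb E_{\mathbf R}f(\delta)$ determines the risk for every loss of the form $\langle\theta(\mathbf R),f(a)\rangle$.

## III. ROBUSTIFICATION WITH A VANISHING FRACTION OF EXTRA SAMPLES

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $m,K\ge2$ and $0<\varepsilon\le1/2$ satisfy
$$\min(m,K)\ge\left(\frac{\log(mK)}{\varepsilon}\right)^{C_0}.\tag{1}$$
For every scale-invariant Gaussian procedure $\delta$ on $K$ samples and every $f$ as above, there is a distribution-free procedure $\tilde\delta$ on $N\le(1+\varepsilon)K$ samples such that
$$\sup_{\mathbf R\succ\mathbf 0}\ \big\|\mathbb E_{\mathbf R}f(\tilde\delta)-\mathbb E_{\mathbf R}f(\delta)\big\|\le\varepsilon .$$

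*Proof:* See Appendix F ∎

For the proof, set
$$B=\lfloor\varepsilon K/2\rfloor,\quad \lambda=\lceil\log^2(mK)\rceil,\quad \sigma^2=\frac1{\min(m,B)},\quad k=\lfloor\min(m,B)^{1/250}\rfloor,\quad v_0=k^{-122}.$$
Taking $C_0$ large makes $k$ exceed any prescribed power of $\lambda K/B$.

We write $a\lesssim a'$ for $a\le\lambda^Ca'$. Quantities bounded by $e^{-c\lambda}$ are called *negligible* and are omitted from the inequalities. They are only ever multiplied by fixed powers of $mK$ or raised to fixed positive powers. The symbol $\operatorname{Av}$ denotes the average over $n\in\{K+1,\dots,K+B\}$.

### A. Tyler's estimate on a subarray

We use the following result [10, Theorem 1.1]. From $n\ge Cd/\epsilon^2$ elliptical samples in $\mathbb R^d$ with shape $\mathbf R$, where $\epsilon\le c$, a suitable multiple of Tyler's estimate satisfies $\|\mathbf I-\mathbf R^{1/2}\widehat{\mathbf R}^{-1}\mathbf R^{1/2}\|_{\rm op}\le\epsilon$ with probability at least $1-e^{-c\epsilon^2n}$.

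Apply Tyler's estimate to the first $d=\min(m,\lfloor B/\lambda\rfloor)$ coordinates of $B$ observations. Put $\nu(\mathbf x)=(\mathbf x_{1:d}^T\widehat{\mathbf R}^{-1}\mathbf x_{1:d})^{1/2}$. We describe a vector by its direction $\mathbf y=\mathbf x/\nu(\mathbf x)$ and its log-radius $r=\log\nu(\mathbf x)$.

**Lemma 1.** For each $\mathbf R$, outside an event of negligible probability, some multiple $\boldsymbol\Sigma$ of $\mathbf R$ has the following property. If $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, then $r=e_{\boldsymbol\Sigma}(\mathbf y)+\rho$, where $\rho$ is a centered $\log\chi_m$ variable independent of $\mathbf y$, and
$$\mathbb E\,e_{\boldsymbol\Sigma}(\mathbf y)=0,\qquad |e_{\boldsymbol\Sigma}(\mathbf y)|\lesssim B^{-1/2}\ \text{outside a negligible event},\qquad \mathbb E\big[r^2e^{20|r|}\big]\lesssim\sigma^2.\tag{2}$$

*Proof:* See Appendix A ∎

When $K\ll m$, this calibration is much coarser than the fluctuation $m^{-1/2}$ of a Gaussian log-radius. We will show that the missing precision is nearly useless for any given question.

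### B. Removing the radii

Fix $\nu$ and a finitely supported prior on $(\boldsymbol\Sigma,\theta)$, where $\theta\in[-1,1]$ and every $\boldsymbol\Sigma$ satisfies (2). Given $(\boldsymbol\Sigma,\theta)$, let the $\mathbf x_i$ be i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Blur their radii with independent standard normal variables $\xi_i$:
$$\mathbf z_i=e^{\sqrt v\,\xi_i}\mathbf x_i,\qquad t_i=\log\nu(\mathbf z_i)=r_i+\sqrt v\,\xi_i,\qquad b=\frac{\xi_1-\xi_2}{\sqrt2}.$$

Let $\mathcal Y_n$ be the $\sigma$-field generated by $\mathbf y_1,\dots,\mathbf y_n$. Let $\mathcal F_n(v)$ be generated by $\mathcal Y_n$ and the differences $t_i-t_j$ for $i,j\le n$. It represents $(\mathbf z_1,\dots,\mathbf z_n)$ up to a common scale. For a $\sigma$-field $\mathcal G$, put $J(\mathcal G)=\mathbb E\big[\mathbb E[\theta|\mathcal G]^2\big]$.

The first tool is an averaging device that leaves only a linear and a quadratic fluctuation at leading order.

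**Lemma 2.** Let $0<v\le v_0$ and $k\le\ell\le1/v_0$. Let $\varphi=g_0(\mathbf z_1,\mathbf z_2)+b\,g_1(\mathbf z_1,\mathbf z_2)$ with $|g_0|,|g_1|\le1$. There is a statistic $\widehat\varphi(\mathbf z_1,\dots,\mathbf z_{2\ell})$, whose construction does not involve $\boldsymbol\Sigma$ and commutes with common rescaling, with the following properties for each fixed $\boldsymbol\Sigma$. Here $\|g\|_p=\|g_0\|_p+\|g_1\|_p$.

(a) The bias $\mathbb E\widehat\varphi-\mathbb E\varphi$ is negligible, and $\|\widehat\varphi-\mathbb E\varphi\|_1\lesssim\ell^{-1/2}\|g\|_1$.

(b) If $g_0$ is symmetric and $g_1$ is antisymmetric, then
$$\widehat\varphi=\mathbb E\varphi+\frac1\ell\sum_{i=1}^{2\ell}\big(\kappa\xi_i+q(\mathbf x_i)\big)+\Delta,\qquad\|\Delta\|_2\lesssim\frac{\|g\|_2}{\ell}.$$
Here $\kappa=\mathbb E[\varphi\xi_1]$, and $q(\mathbf x_1)$ is the projection of $\varphi$ on the second Gaussian chaos of $\mathbf x_1$. The remainder $\Delta$ is symmetric in the first $\ell$ samples.

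*Proof:* See Appendix B ∎

The second tool says that the remaining radii hardly help to denoise the ratio of two given radii.

**Lemma 3.** For $0<v\le v_0$, $\ \operatorname{Av}I\big(b;\mathcal F_n(v)\,\big|\,\mathcal Y_n,t_1-t_2\big)\lesssim k^{-60}$.

*Proof:* See Appendix C ∎

With these tools the radii can be blurred and then deleted.

**Lemma 4.** $\operatorname{Av}\big[J(\mathcal F_n(e^{-\lambda}))-J(\mathcal F_n(v_0))\big]\lesssim(K/B)\,k^{-1/2}$.

*Proof:* See Appendix D ∎

**Lemma 5.** $\operatorname{Av}\big[J(\mathcal F_n(v_0))-J(\mathcal Y_n)\big]\lesssim(K/B)\,k^{-1}$.

*Proof:* See Appendix E ∎

## IV. APPLICATIONS

### A. Detection and model selection

**Corollary 1.** Assume (1). Let $\delta$ be a scale-invariant Gaussian procedure on $K$ samples with countably many outputs. Some distribution-free procedure on at most $(1+\varepsilon)K$ samples satisfies $|\mathbb P_{\mathbf R}(\tilde\delta=a)-\mathbb P_{\mathbf R}(\delta=a)|\le\varepsilon$ for all $\mathbf R\succ\mathbf 0$ and all $a$.

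*Proof:* Let $f$ map the outputs to orthonormal vectors. ∎

For a test, size and power are thus preserved within $\varepsilon$, for arbitrary composite hypotheses. For the selection of a rank, a support or a graph, the number of candidate models plays no role. Conversely, every distribution-free procedure can be run on Gaussian data. Hence a sharp sample-size threshold in either model is also one in the other, with the same leading constant, whenever (1) holds near the threshold with $\varepsilon\to0$.

### B. Structured estimation

Let $\boldsymbol\mu(\mathbf R)\in\mathbb R^P$ be a parameter on an arbitrary set $\mathscr S$ of shape matrices. An example is the Hermitian Toeplitz parameter of [4], with $P=2m-2$.

**Corollary 2.** Assume (1). For every scale-invariant Gaussian estimator $\widehat{\boldsymbol\mu}$ on $K$ samples and every $T>0$, some distribution-free estimator on at most $(1+\varepsilon)K$ samples satisfies, for all $\mathbf R\in\mathscr S$,
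$$\mathbb E_{\mathbf R}\Big[T\big(1-e^{-\|\tilde{\boldsymbol\mu}-\boldsymbol\mu(\mathbf R)\|^2/T}\big)\Big]\le\mathbb E_{\mathbf R}\|\widehat{\boldsymbol\mu}-\boldsymbol\mu(\mathbf R)\|^2+\varepsilon T .$$

*Proof:* Take for $f$ the feature map of the kernel $e^{-\|a-a'\|^2/T}$, and use $1-e^{-x}\le x$. ∎

If the Gaussian mean square error is at most $M$ on $\mathscr S$, the choice $T=M/\sqrt\varepsilon$ gives the bound $(1+\sqrt\varepsilon)M$. The truncation disappears as $\varepsilon\to0$, and $P$ is unrestricted.

**Corollary 3.** Let $m,K\to\infty$ with $\min(m,K)/\log^{C_0}(mK)\to\infty$. Fix $P$. Let $\widehat{\boldsymbol\mu}$ be scale-invariant Gaussian estimators on $K$ samples, and let $\mathbf A_K$ be given $P\times P$ matrices. There are distribution-free estimators $\tilde{\boldsymbol\mu}$ on $(1+o(1))K$ samples with the following property. Along any sequence of shape matrices for which $\mathbf A_K(\widehat{\boldsymbol\mu}-\boldsymbol\mu)$ converges in law, $\mathbf A_K(\tilde{\boldsymbol\mu}-\boldsymbol\mu)$ converges to the same law.

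*Proof:* Use the kernel $e^{-\|\mathbf A_K(a-a')\|^2}$ with $\varepsilon\to0$. After convolution with a fixed Gaussian law, the two normalized errors have densities with the same pointwise limit. Apply Scheffé's lemma, then divide the characteristic functions by the Gaussian one. ∎

The factor $(m+1)/m$ in the CRB [4] shows that the growth of $m$ cannot be dispensed with.

## V. CONCLUSION

Under condition (1), a fraction $\varepsilon$ of additional samples makes any scale-invariant Gaussian covariance procedure distribution-free, while changing the mean of a prescribed Hilbert unit-ball feature by at most $\varepsilon$. The guarantee is uniform over all shape matrices and applies when $K\ll m$.

The procedure depends on the chosen feature and comes from a minimax argument. The exponent $C_0$ is large, and we have not optimized it. Efficient constructions and the smallest possible overhead are not addressed here.

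## APPENDIX A
## PROOF OF LEMMA 1

Apply [10] with $\epsilon=C\sqrt{d/B}$. The failure probability $e^{-cd}$ is negligible. Whiten $\mathbf x$ by a Cholesky factor to obtain a standard normal vector $\mathbf g$. Up to scale, $\nu(\mathbf x)^2=\mathbf g_{1:d}^T\mathbf A\mathbf g_{1:d}$ with $\|\mathbf A-\mathbf I\|_{\rm op}\le\epsilon$. Hence, up to an additive constant,
$$r-\log\|\mathbf g\|=\frac12\log\frac{\mathbf g_{1:d}^T\mathbf A\mathbf g_{1:d}}{\|\mathbf g_{1:d}\|^2}+\frac12\log\frac{\|\mathbf g_{1:d}\|^2}{\|\mathbf g\|^2}.$$
The right side depends only on the direction, which is independent of $\|\mathbf g\|$.

Gaussian quadratic forms concentrate. Outside a negligible event, the first term differs from a constant by $\lesssim\epsilon/\sqrt d\lesssim B^{-1/2}$. The second term vanishes if $d=m$, and otherwise differs from a constant by $\lesssim d^{-1/2}\lesssim B^{-1/2}$.

Choose the scale of $\boldsymbol\Sigma$ so that $\mathbb Er=0$. Then $r$ differs from a centered $\log\chi_d$ variable by a bounded amount, so $\mathbb Ee^{80|r|}\le C$. Also $|r|\lesssim\sigma$ outside a negligible event. These facts give (2).

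## APPENDIX B
## PROOF OF LEMMA 2

**Construction.** Let $\Phi(\mathbf x_1,\mathbf x_2)=\mathbb E[\varphi|\mathbf x_1,\mathbf x_2]$, which does not depend on $\boldsymbol\Sigma$. For $u\in\mathbb R^2$ put $S_u\Phi=\Phi(e^{\sqrt vu_1}\mathbf x_1,e^{\sqrt vu_2}\mathbf x_2)$. With $\gamma$ the standard normal density on $\mathbb R^2$,
$$S_u\Phi=\int\Big[g_0+\tfrac{(\xi_1-u_1)-(\xi_2-u_2)}{\sqrt2}\,g_1\Big]\big(e^{\sqrt v\xi_1}\mathbf x_1,e^{\sqrt v\xi_2}\mathbf x_2\big)\,\gamma(\xi-u)\,d\xi.\tag{3}$$
Differentiate in $u$ and split the integral at $\|\xi\|=\lambda$. For $p\in\{1,2,\infty\}$, $\|u\|\le1/\lambda$ and $j\le\lambda+3$, this gives
$$\|\partial_u^jS_u\Phi\|_p\le(C\lambda)^{j+1}\big(\|g\|_p+e^{-\lambda^2/10}\big).\tag{4}$$

Divide the $2\ell$ samples into two groups of $\ell$. For the first group put
$$U_1=\frac1{2\sqrt v}\log\Big(\frac1\ell\sum_{i\le\ell}e^{2\sqrt v\xi_i}\Big),\qquad\omega_i=\ell^{-1/2}e^{\sqrt v(\xi_i-U_1)},\qquad\bar\xi_1=\frac1\ell\sum_{i\le\ell}\xi_i,$$
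and do likewise for the second. The squares $\omega_i^2$ sum to one in each group. Since $v\le1/\ell$, outside a negligible event we have
$$\|U\|\le u_0:=C\lambda^2\ell^{-1/2},\qquad|\ell\omega_i^2-1|\lesssim\ell^{-1/2}.$$

Let $U'$ equal $U$ off that event and zero on it. Set
$$\mathcal T=\mathbb ES_{U'},\qquad\tilde\Phi=\sum_{j=0}^{\lambda}(1-\mathcal T)^j\Phi .$$
By (4), each factor $1-\mathcal T$ contributes a factor $C\lambda u_0$. So $\tilde\Phi$ is bounded by $\lambda^C$, and $\mathcal T\tilde\Phi-\Phi=-(1-\mathcal T)^{\lambda+1}\Phi$ is uniformly negligible. Moreover,
$$\|\partial_u^jS_u(\tilde\Phi-\Phi)\|_p\lesssim\ell^{-1/2}\|g\|_p\qquad(j\le2,\ \|u\|\le u_0).\tag{5}$$

Averaging over independent uniform signs $s_i$, define
$$\widehat\varphi=\mathbb E_s\,\tilde\Phi\Big(\ell^{-1/2}\sum_{i\le\ell}s_i\mathbf z_i,\ \ell^{-1/2}\sum_{i>\ell}s_i\mathbf z_i\Big).$$
Equivalently, $\widehat\varphi=A(S_U\tilde\Phi)$, where
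$$AG=\mathbb E_s\,G\Big(\sum_{i\le\ell}s_i\omega_i\mathbf x_i,\ \sum_{i>\ell}s_i\omega_i\mathbf x_i\Big).$$
Given $\xi$ and $s$, the two arguments of $G$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors. The bias is therefore negligible.

**Effect of averaging.** Condition on $\xi$ outside the negligible event. By Mehler's formula [14], $A$ keeps the chaos components orthogonal. It multiplies the squared norm of the component of bidegree $(j_1,j_2)$ by
$$\mathbb E_s\Big(\sum_{i\le\ell}s_i\omega_i^2\Big)^{j_1}\ \mathbb E_s\Big(\sum_{i>\ell}s_i\omega_i^2\Big)^{j_2}.$$
This factor vanishes unless both degrees are even. Both sums lie in $[-1,1]$, so Khintchine's inequality bounds the factor by $(Cj/\ell)^{j/2}$ for every $2\le j\le j_1+j_2$.

**Proof of (a).** Let $G=S_U\tilde\Phi$. By hypercontractivity [14], its component of total degree $j$ has $L^2$ norm at most
$$\lambda^{j/2}\|G\|_{\lambda/(\lambda-1)}\le C\lambda^{j/2}(\|G\|_1+e^{-\lambda}).$$
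Sum the damped components over $2\le j\le\lambda$. The higher degrees contribute a negligible amount. This gives $\|AG-\mathbb EG\|_2\lesssim\ell^{-1/2}\|g\|_1$. By (4) and (5), $|\mathbb EG-\mathbb E\varphi|$ obeys the same bound.

**Proof of (b).** Total degrees four and higher contribute $\lesssim\|g\|_2/\ell$.

The component of $G$ of bidegree $(2,0)$ is a centered quadratic form $q_U$ with $\|q_U-q\|_2\lesssim\ell^{-1/2}\|g\|_2$. Its image under $A$ is $\sum_{i\le\ell}\omega_i^2q_U(\mathbf x_i)$. By independence, this differs from $\ell^{-1}\sum_{i\le\ell}q(\mathbf x_i)$ by $\lesssim\|g\|_2/\ell$ in $L^2$. Bidegree $(0,2)$ is identical by symmetry.

For degree zero, antisymmetry gives $\mathbb Eg_1=0$. Hence (3) shows that both partial derivatives of $\mathbb ES_u\Phi$ at zero equal $\kappa$. By Taylor's formula, (4) and (5), $\mathbb E[G|\xi]$ differs from a constant plus $\kappa(U_1+U_2)$ by $\lesssim\|g\|_2/\ell$. Since $\partial U_1/\partial\xi_i=\omega_i^2$, the Gaussian Poincaré inequality gives $\operatorname{Var}(U_1-\bar\xi_1)\lesssim\ell^{-2}$, and likewise for $U_2$. The negligible bias identifies the constant. The symmetry of $\Delta$ follows from the construction.

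## APPENDIX C
## PROOF OF LEMMA 3

**Two observations of a pair.** Let $\beta\in(-1,1)$ be independent of everything else. Consider the pair $(\sqrt{1+\beta}\,\mathbf x_1,\sqrt{1-\beta}\,\mathbf x_2)$. Taking its sum and difference shows that it is equivalent to two $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors with correlation coefficient $\beta$.

Let $I_G(n)$ be the information about $\beta$ in this pair together with $n$ further Gaussian samples. Let $I_A(n)$ be the information in the pair up to a common scale, together with $n$ further directions.

Put $L=k^{61}$ and $s^2=2v$, and let $\mathbf a\sim\mathcal N(\mathbf 0,s^2\mathbf I_L)$. We use three laws for $\beta$, those of
$$\tanh(sb),\qquad\frac{a_1}{\sqrt{1+a_1^2}},\qquad\frac{a_1}{\sqrt{1+\|\mathbf a\|^2}}.$$
By a change of variables, they are within total variation $\epsilon_1=CLv_0$ of each other.

Given $\boldsymbol\Sigma$ and the directions, only two log-radii depend on $\beta$. Each carries noise of entropy $h(\rho)\ge-\lambda$. Thus $I_G,I_A\le C\lambda$ for any law with $\mathbb E|\log(1\pm\beta)|\le C/\epsilon_1$. Write two of the three laws as mixtures with a common component of weight $1-\epsilon_1$, and condition on the mixture indicator. This shows that changing the law changes $I_G$ and $I_A$ by $\lesssim Lv_0$.

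The pair $(\mathbf z_1,\mathbf z_2)$ is the above pair with $\beta=\tanh(sb)$, multiplied by a common factor. The logarithm of that factor is $\frac{\sqrt v}2(\xi_1+\xi_2)+\frac12\log\cosh(sb)$, which carries information at most $Cv$ about $b$. With this choice of $\beta$, data processing gives
$$I(b;\mathcal F_n|\mathcal Y_n,t_1-t_2)\le I_G(n-2)-I_A(n-2)+Cv.\tag{6}$$

**Many pairs from one additional sample.** Write $X=(\mathbf x_1,\dots,\mathbf x_n)$, with directions $Y$ and log-radii $\mathbf r$. Let $\mathbf x_0$ be one more sample, and put
$$\mathbf x'=\frac{\mathbf x_0+\sum_{i\le L}a_i\mathbf x_i}{\sqrt{1+\|\mathbf a\|^2}},\qquad u_i=\frac{a_i}{\sqrt{1+\|\mathbf a\|^2}},\qquad c_i=u_ie^{r_i-r'},$$
where $\mathbf y'$ and $r'$ describe $\mathbf x'$. We compare $h(\mathbf c|X,\mathbf x')$ with $h(\mathbf c|Y,\mathbf y')$.

We repeatedly bound a mutual information by the mean divergence from $\mathcal N(\mathbf 0,s^2\mathbf I)$, using (2) and
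$$D\big(\mathcal N(0,s^2e^{2x})\,\|\,\mathcal N(0,s^2)\big)\le x^2e^{2|x|}.\tag{7}$$

*Upper bound.* The pair $(\mathbf x_i,\mathbf x')$ has correlation coefficient $u_i$, and $\mathbb E(r_i-r')=0$. Also $h(u_i)\le h(a_1)$, because $\mathbb Eu_i^2\le s^2$. Hence
$$h(\mathbf c|X,\mathbf x')=h(\mathbf u|X,\mathbf x')\le\sum_{i\le L}h(u_i|\mathbf x_i,\mathbf x',\mathbf x_{L+1},\dots,\mathbf x_n)\le L\big[h(a_1)-I_G(n-L)\big].\tag{8}$$

*Lower bound.* Fix $i\le L$. Put $\beta=a_i/\sqrt{1+a_i^2}$ and $\mathbf x''=(\mathbf x_0+a_i\mathbf x_i)/\sqrt{1+a_i^2}$. Let $O$ consist of $Y$ and the pair $(\mathbf x_i,\mathbf x'')$ up to scale. For $j\le L$ with $j\ne i$, put $\tilde c_j=a_je^{r_j-r''}/\sqrt{1+a_i^2}$.

The vector $\mathbf x'$ is a positive multiple of $\mathbf y''+\sum_{j\ne i}\tilde c_j\mathbf y_j$. Therefore $(O,\tilde{\mathbf c})$ determines $\mathbf y'$, $\mathbf c_{-i}$ and the ratio $c_i/\beta$. The mean logarithm of that ratio is $O(Ls^2)$.

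By (7), $I(\beta;\tilde{\mathbf c}|O)\lesssim L(\sigma^2+s^2)$. Also $h(\beta)\ge h(a_1)-Cs^2$. It follows that
$$h(\mathbf c|Y,\mathbf y')\ge\sum_{i\le L}h(c_i|\mathbf c_{-i},Y,\mathbf y')\ge L\big[h(a_1)-I_A(n-1)-\lambda^CL(\sigma^2+v_0)\big].\tag{9}$$

*The gap.* By the chain rule,
$$h(\mathbf c|Y,\mathbf y')-h(\mathbf c|X,\mathbf x')=I(\mathbf c;\mathbf r|Y,\mathbf y')+I(\mathbf c;r'|X,\mathbf y').$$
Put $c_i^\circ=a_ie^{r_i-r_0}$. The vector $\mathbf y'-\sum c_i\mathbf y_i$ is a positive multiple of $\mathbf y_0$. So, given $Y$, the pairs $(\mathbf y',\mathbf c)$ and $(\mathbf y_0,\mathbf c^\circ)$ determine each other. By (7),
$$I(\mathbf c;\mathbf r|Y,\mathbf y')\le I(\mathbf y_0,\mathbf c^\circ;\mathbf r|Y)\le I(\mathbf y_0;\mathbf r|Y)+\lambda^CL\sigma^2 .$$
Given $(X,\mathbf y_0,\mathbf c^\circ)$, the variable $r'$ is an increasing function of $r_0$ with derivative $(1+\|\mathbf a\|^2)^{-1}$. Hence
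$$h(r'|X,\mathbf y',\mathbf c)\ge h(\rho)-\lambda^CL(\sigma^2+v_0)\ge-2\lambda .$$
Since $h(r')\le C$, the gap is at most $I(\mathbf y_0;\mathbf r|Y)+C\lambda$.

**Averaging over $n$.** Let $H(n)=h(r_1,\dots,r_n|\mathcal Y_n)$, so that $|H(n)|\le n\lambda$. The chain rule gives $I(\mathbf y_0;\mathbf r|Y)\le H(n)-H(n+1)+C$. Its average over $B$ consecutive values $n\le2K$ is therefore $\lesssim K/B$.

The function $I_G$ is nondecreasing and at most $C\lambda$. So the average of $I_G(n-1)-I_G(n-L)$ is $\lesssim L/B$.

Combine (8), (9) and the bound on the gap, replace $n$ by $n-1$, and use (6):
$$\operatorname{Av}I(b;\mathcal F_n|\mathcal Y_n,t_1-t_2)\lesssim\frac K{BL}+L(\sigma^2+v_0)+\frac LB\lesssim k^{-60}.$$

## APPENDIX D
## PROOF OF LEMMA 4

We use the telescoping bound
$$\operatorname{Av}\mathbb E\big(\mathbb E[V|\mathcal F_{n+j}]-\mathbb E[V|\mathcal F_n]\big)^2\le\frac jB\,\mathbb EV^2,\tag{10}$$
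which also holds when the window for $n$ is shifted.

**Step 1: differentiation.** Given $\mathcal Y_n$, let $p$ be the density of the projection of $(t_1,\dots,t_n)$ on the hyperplane of zero sum. It solves $\partial_vp=\frac12\Delta p$. For a second solution $p_1$, integration by parts gives
$$-\partial_v\int\frac{p_1^2}p=\int p\,\big\|\nabla(p_1/p)\big\|^2.\tag{11}$$
We apply this only to Gaussian convolutions for which $p_1/p$ is a conditional mean of $\theta$ or of a multiple of $b$. All the terms are then integrable.

Let $M_n=\mathbb E[\theta|\mathcal F_n]$. Taking $p_1=pM_n$ gives
$$-v\,\partial_vJ(\mathcal F_n)=\sum_{j\le n}\mathbb E\operatorname{Cov}(\theta,\xi_j|\mathcal F_n)^2 .$$
The sum $\sum_{j\le n}\xi_j$ is independent of $(\theta,\mathcal F_n)$, so these covariances add up to zero. By exchangeability,
$$-v\,\partial_vJ(\mathcal F_n)=(n-1)\,\mathbb Ew^2,\qquad w=\operatorname{Cov}(\theta,b|\mathcal F_n).\tag{12}$$

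Put $\bar b_n=\mathbb E[b|\mathcal F_n]$, $\tau=k^{-3}$, $\eta=k^{-7}$ and $\ell=k^{14}$. Define the permutation-invariant event
$$\mathcal E=\big\{\mathbb E[(M_{n+2\ell}-M_n)^2|\mathcal F_n]>\eta^2\big\}.$$
The event where $|w|$ or $|\bar b_n|$ exceeds $\lambda$ contributes a negligible amount. We split the rest of $\mathbb Ew^2$ into three parts.

In Steps 2 and 3, $D=(\mathbf z_3,\dots,\mathbf z_n)$, and Lemma 2 is applied conditionally on $(\boldsymbol\Sigma,\theta,D)$. The resulting statistics are invariant under a common rescaling of $D$ and their arguments.

**Step 2: small values of $w$.** Put
$$w_1=w\,\mathbf 1\{|w|\le\tau,\ |\bar b_n|\le\lambda\},\qquad\varphi=w_1(b-\bar b_n),\qquad\delta_1=\mathbb Ew_1^2.$$
Exchanging samples 1 and 2 reverses the signs of $w_1$ and $\bar b_n$. So Lemma 2(b) applies, with $\mathbb E\|g\|_2^2\lesssim\delta_1$. Use groups of size $k$, and write
$$F=\mathbb E[\varphi|\boldsymbol\Sigma,\theta,D],\qquad W=\mathbb E\Big[F^2+\frac{\kappa^2+\|q\|_2^2}k\Big].$$

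Evaluate $\widehat\varphi$ on the fresh samples $\mathbf z_{n+1},\dots,\mathbf z_{n+2k}$. Let $M_D$ be the conditional mean of $\theta$ given $D$ up to scale. Since $\mathbb E[\varphi|\mathcal F_n]=0$,
$$\delta_1=\mathbb E[(\theta-M_D)\varphi]=\mathbb E[(\theta-M_D)\widehat\varphi].$$
Put $a_n=J(\mathcal F_{n-2+2k})-J(\mathcal F_{n-2})$. Conditioning on $D$ and the fresh samples up to scale, and applying Cauchy-Schwarz, gives
$$\delta_1^2\le a_n\,\mathbb E\widehat\varphi^2\lesssim a_n\big(W+\delta_1k^{-2}\big).\tag{13}$$

To bound $W$, let $\widehat\varphi'$ be the same statistic with $\mathbf z_1$ in place of $\mathbf z_{n+1}$. By symmetry and Bessel's inequality, the projection of $\Delta$ on one sample has norm at most $k^{-1/2}\|\Delta\|_2$. Lemma 2(b) thus gives
$$\big|\mathbb E[\varphi\widehat\varphi']-W\big|\lesssim\delta_1k^{-3/2}.$$
On the other hand, $\widehat\varphi'$ is $\mathcal F_{n+2k}$-measurable and $\mathbb E\widehat\varphi'^2\lesssim\delta_1$. With $a_n'=\mathbb E(\bar b_{n+2k}-\bar b_n)^2$,
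$$\mathbb E[\varphi\widehat\varphi']=\mathbb E\big[w_1(\bar b_{n+2k}-\bar b_n)\widehat\varphi'\big]\lesssim\tau\sqrt{a_n'\delta_1}.$$
Substituting in (13) yields $\delta_1\lesssim(a_n+a_n')k^{-3/2}$. By (10),
$$\operatorname{Av}n\delta_1\lesssim(K/B)k^{-1/2}.\tag{14}$$

**Step 3: large values outside $\mathcal E$.** Let $\mathcal B=\{\tau<|w|\le\lambda\}\setminus\mathcal E$ and
$$\delta_2=\mathbb E[w^2\mathbf 1_{\mathcal B}]=\mathbb E[(\theta-M_n)\,wb\,\mathbf 1_{\mathcal B}].$$
Partition $\mathcal B$ into $O(1/\eta)$ events $\mathcal B_\mu\in\mathcal F_n$, on each of which $M_n$ is within $\eta$ of a constant $\mu$. Given $(\boldsymbol\Sigma,\theta,D)$, let $p_\mu$ and $F_\mu$ be the means of $\mathbf 1_{\mathcal B_\mu}$ and $wb\mathbf 1_{\mathcal B_\mu}$. Up to a negligible term, $|F_\mu|\le\lambda^2p_\mu$.

Lemma 2(a) provides estimates $\widehat p_\mu$ and $\widehat F_\mu$ from $2\ell$ fresh samples, with conditional $L^1$ errors $\lesssim\ell^{-1/2}p_\mu$. Let $Q_\mu$ be $\widehat F_\mu/\widehat p_\mu$ clipped to $[-\lambda^2,\lambda^2]$, or zero if $\widehat p_\mu\le0$. Distinguishing whether $|\widehat p_\mu-p_\mu|\le p_\mu/2$ gives
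$$|F_\mu-p_\mu Q_\mu|\lesssim|\widehat F_\mu-F_\mu|+|\widehat p_\mu-p_\mu|.$$

The pair and the fresh samples are conditionally independent. Therefore
$$\mathbb E[(\theta-\mu)p_\mu Q_\mu]=\mathbb E[(\theta-\mu)\mathbf 1_{\mathcal B_\mu}Q_\mu]=\mathbb E[(M_{n+2\ell}-\mu)\mathbf 1_{\mathcal B_\mu}Q_\mu]\lesssim\eta\,\mathbb P(\mathcal B_\mu),$$
where the last step uses $\mathcal B_\mu\cap\mathcal E=\emptyset$. Summing over $\mu$,
$$\delta_2\lesssim(\eta+\ell^{-1/2})\,\mathbb P(\mathcal B)\le2\eta\,\delta_2/\tau^2=2\delta_2/k .$$
Hence $\delta_2$ is negligible.

**Step 4: the event $\mathcal E$.** By (10), $\operatorname{Av}\mathbb P(\mathcal E)\le2k^{28}/B$.

Form $\lfloor n/2\rfloor$ disjoint pairs of samples, with variables $b^{(j)}$ and $w^{(j)}$ defined like $b$ and $w$. Since $|\theta|\le1$, the sum $\sum_j(w^{(j)})^2$ is at most the operator norm of the conditional covariance matrix of the $b^{(j)}$. The largest diagonal entry of that matrix has $L^2$ norm $\lesssim1$. Its off-diagonal part has mean squared Frobenius norm at most $n\Xi$, where
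$$\Xi=\sum_{j=3}^n\mathbb E\operatorname{Cov}(b,\xi_j|\mathcal F_n)^2 .$$
Exchangeability and Cauchy-Schwarz give
$$n\,\mathbb E[w^2\mathbf 1_{\mathcal E}]\lesssim\sqrt{\mathbb P(\mathcal E)(1+n\Xi)}.\tag{15}$$

It remains to bound $\Xi$. Let $\Pi=\mathbb E\bar b_n^2$ and $V=\operatorname{Var}(b|\mathcal F_n)$. Define $\Pi_A$ and $V_A$ in the same way, conditioning only on $(\mathcal Y_n,t_1-t_2)$. In each of these two models, apply (11) with $p_1$ the derivative of the density in the unit direction corresponding to $b$. This gives
$$-v^2\partial_v\frac\Pi v\ge\Xi+\mathbb E(V-1)^2,\qquad-v^2\partial_v\frac{\Pi_A}v=\mathbb E(V_A-1)^2 .$$
Truncate $b$ at $\pm\lambda$ and use Pinsker's inequality with Lemma 3:
$$\operatorname{Av}|\Pi-\Pi_A|+\operatorname{Av}\big|\mathbb E(V-1)^2-\mathbb E(V_A-1)^2\big|\lesssim k^{-30}.$$

Subtract the two differential relations, and integrate by parts against $dv/v$ on $[e^{-\lambda},v_0]$. That interval has $dv/v$-measure at most $\lambda$. We obtain $\operatorname{Av}\int\Xi\,dv/v\lesssim k^{-30}$. By (15) and Cauchy-Schwarz,
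$$\operatorname{Av}\int n\,\mathbb E[w^2\mathbf 1_{\mathcal E}]\,\frac{dv}v\lesssim\sqrt{\frac{k^{28}}B\big(1+Kk^{-30}\big)}\lesssim\frac K{Bk}.$$
Integrating (12), and adding this bound to (14) and Step 3, proves the lemma.

## APPENDIX E
## PROOF OF LEMMA 5

Take $v=v_0$. It suffices to bound the gain from revealing the absolute values $t_1,\dots,t_n$, one at a time, in addition to $\mathcal Y_n$.

Consider the step that reveals $t=t_{a+1}$. Write $\mathbf y=\mathbf y_{a+1}$ and $e=e_{\boldsymbol\Sigma}(\mathbf y)$. Let $D$ consist of $\mathbf z_1,\dots,\mathbf z_a$ and the other $n-1-a$ directions. Let $M_D$ and $M_{\mathbf y}$ be the conditional means of $\theta$ given $D$ and given $(D,\mathbf y)$. The gain is $\delta_a=\mathbb E\psi^2$, where $\psi=\mathbb E[\theta|D,\mathbf y,t]-M_{\mathbf y}$.

Let $G_a$ be the increase in $J$ when $2k$ fresh vectors $\mathbf z_i$ are added to $D$. For a fixed number of unlabeled directions, these increases sum over $a$ to at most $2k$. That number takes at most $2K$ values, so
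$$\operatorname{Av}\sum_{a<n}G_a\le4kK/B.\tag{16}$$

**Linearization.** By Lemma 1, $t=e+\zeta$ with $\zeta=\rho+\sqrt v\xi$, where $(\rho,\xi)$ is independent of $(\boldsymbol\Sigma,\theta,D,\mathbf y)$. A Gaussian change of variables gives
$$\delta_a=\mathbb E[(\theta-M_{\mathbf y})\psi]=\mathbb E\Big[(\theta-M_{\mathbf y})\,\psi(D,\mathbf y,\zeta)\exp\Big(\frac{e\xi}{\sqrt v}-\frac{e^2}{2v}\Big)\Big].$$
Outside a negligible event, $|e|\lesssim B^{-1/2}$ and the exponential lies in $[1/2,2]$. Hence $\mathbb E\psi(D,\mathbf y,\zeta)^2\le2\delta_a$.

Expand the exponential to first order. The constant term vanishes, and Cauchy-Schwarz gives
$$\delta_a\lesssim\frac{\mathbb Ew^2}v+\frac1{B^2v^2},\qquad w=w(D,\mathbf y)=\operatorname{Cov}(\theta,e|D,\mathbf y).\tag{17}$$

**Bounding $w$.** Let $F=\mathbb E[we|\boldsymbol\Sigma,\theta,D]$. Then
$$\mathbb Ew^2=\mathbb E[(\theta-M_D)F]-\mathbb E[(M_{\mathbf y}-M_D)we].\tag{18}$$
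The last term is $\lesssim\sqrt{G_a\mathbb Ew^2/B}$ in absolute value.

For two fresh samples, indexed here by 1 and 2, put
$$\varphi=\tfrac12\big(w(D,\mathbf y_1)-w(D,\mathbf y_2)\big)(t_1-t_2).$$
Its conditional mean is $F$, because $\mathbb E[e|\boldsymbol\Sigma]=0$. Clipping it to $[-1,1]$ has a negligible effect, so Lemma 2(b) applies with $g_1=0$ and groups of size $k$.

Conditionally on $(\boldsymbol\Sigma,\theta,D)$, we have $\kappa=0$. Averaging $\varphi$ over $\xi$ replaces $t_1-t_2$ by $r_1-r_2$, which is $\lesssim\sigma$ outside a negligible event. Consequently,
$$\mathbb E\|g\|_2^2\lesssim v\,\mathbb Ew^2,\qquad\mathbb E\big[F^2+\|q\|_2^2\big]\lesssim\sigma^2\,\mathbb Ew^2,$$
and so $\mathbb E\widehat\varphi^2\lesssim(\sigma^2+vk^{-2})\,\mathbb Ew^2$.

The first term of (18) equals $\mathbb E[(\theta-M_D)\widehat\varphi]\le\sqrt{G_a\mathbb E\widehat\varphi^2}$. Therefore $\mathbb Ew^2\lesssim G_a(\sigma^2+vk^{-2})$. By (16) and (17),
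$$\operatorname{Av}\sum_{a<n}\delta_a\lesssim\frac{kK}B\Big(\frac{\sigma^2}{v_0}+\frac1{k^2}\Big)+\frac K{B^2v_0^2}\lesssim\frac K{Bk}.$$

## APPENDIX F
## PROOF OF THEOREM 1

Let $\Psi(\mathbf x_1,\dots,\mathbf x_K)$ be the mean of $f(\delta)$ over the randomization of $\delta$. It takes values in the closed convex hull $\mathcal C$ of $f(\mathcal A)$.

**A rule for each prior.** Take a finitely supported prior on pairs $(\mathbf R,\theta)$, now with $\theta$ in the Hilbert unit ball. We construct a $\mathcal C$-valued function $g$ of $N=K+2B$ directions such that
$$\mathbb E\big\langle\theta,\ \mathbb E_{\mathbf R}\Psi-\mathbb E_{\mathbf R}g\big\rangle\le\varepsilon/2.\tag{19}$$

Use $B$ directions to compute $\nu$. Condition on them, and restrict the posterior to the matrices at which the conclusion of Lemma 1 holds. The discarded mass is negligible on average. If nothing remains, define $g$ arbitrarily. Otherwise replace each $\mathbf R$ by its multiple $\boldsymbol\Sigma$.

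Let $\boldsymbol\gamma$ be a standard Gaussian vector in the span of the values of $\theta$. Apply Lemmas 4 and 5 to $\langle\boldsymbol\gamma,\theta\rangle/\lambda$ clipped to $[-1,1]$, and average over $\boldsymbol\gamma$. Clipping has a negligible effect. With $v=e^{-\lambda}$, we obtain
$$\operatorname{Av}\mathbb E\big\|\mathbb E[\theta|\mathcal F_n(v)]-\mathbb E[\theta|\mathcal Y_n]\big\|^2\lesssim(K/B)k^{-1/2}.$$
For $C_0$ large, the left side is therefore at most $\varepsilon^2/16$.

The variable $\Psi'=\Psi(\mathbf z_1,\dots,\mathbf z_K)$ is $\mathcal F_n(v)$-measurable by scale invariance. Given $\boldsymbol\Sigma$, the vectors $\mathbf z_1,\dots,\mathbf z_K$ are within total variation $CK\sqrt{mv}$ of a Gaussian sample, which is negligible. Put $g=\operatorname{Av}\mathbb E[\Psi'|\mathcal Y_n]$. Then
$$\mathbb E\langle\theta,\Psi'-g\rangle=\operatorname{Av}\mathbb E\big\langle\mathbb E[\theta|\mathcal F_n(v)]-\mathbb E[\theta|\mathcal Y_n],\ \Psi'\big\rangle\le\varepsilon/4 .$$
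Adding the negligible terms proves (19).

**One rule for all matrices.** The $\mathcal C$-valued functions of $N$ directions form a convex, weakly compact subset of the Hilbert-valued $L^2$ space of the uniform measure. For each $\mathbf R\succ\mathbf 0$ the directions have a bounded density. So $g\mapsto\langle\theta,\mathbb E_{\mathbf R}g\rangle$ is weakly continuous.

By (19) and the minimax theorem [18], any finite family of constraints
$$\langle\theta,\mathbb E_{\mathbf R}\Psi-\mathbb E_{\mathbf R}g\rangle\le\varepsilon/2$$
has a common solution. By compactness, one $g$ satisfies all of them. Thus $\sup_{\mathbf R}\|\mathbb E_{\mathbf R}\Psi-\mathbb E_{\mathbf R}g\|\le\varepsilon/2$.

By separability, $g$ is uniformly within $\varepsilon/2$ of a countably valued measurable function whose values are finite convex combinations of points $f(a)$. Let $\tilde\delta$ draw an action according to those weights. This procedure satisfies the theorem.
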